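\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title{Error Tolerance of Monotone Multiobjective\\
Accelerated Proximal Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Monotone versions of FISTA are meant as a safeguard against
inexactly solved subproblems. With several objectives, a trial point can be
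accepted when no objective increases (the strong test), when at least one does
not increase (the weak test), or by any voting rule in between. For each of
these tests, we determine exactly which tolerances guarantee convergence on
level-bounded convex problems. Let $\varepsilon_k$ be the tolerance of the
$k$th subproblem, and $A_k=\sum_{j\le k}j\sqrt{\varepsilon_j}$. For the strong
test, the necessary and sufficient condition is $\liminf A_k/k^2=0$, so
$\varepsilon_k\to0$ is enough. This appears to be new even for the
single-objective MFISTA. For every other test, the condition is $A_k/k\to0$,
which excludes $\varepsilon_k=1/k^2$. Moreover, each of these other tests can
destroy convergence on a problem where FISTA, with no test at all, tolerates
arbitrary vanishing errors. Finally, a test keeps the iterates bounded under
vanishing errors if and only if it gives some objective a veto.
\end{abstract}

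This paper deals with the convex composite multiobjective problem
\begin{equation}
  \label{eq:MOP}\tag{MOP}
  \min_{x\in\R^n}\ F(x)\coloneqq(F_1(x),\dots,F_m(x))^\top,
  \qquad F_i\coloneqq f_i+g_i,
\end{equation}
in which each $f_i\colon\R^n\to\R$ is convex with a Lipschitz continuous
gradient, and each $g_i\colon\R^n\to(-\infty,\infty]$ is a closed proper
convex function. Tanabe, Fukuda and Yamashita~\cite{TFY23} extended the fast
iterative shrinkage-thresholding algorithm (FISTA)~\cite{BT09a}
to~\eqref{eq:MOP}. Their method solves a min-max subproblem at each iteration,
which in general can only be done approximately.

For $m=1$, Beck and Teboulle~\cite{BT09b} observed numerically that
approximate solutions can make FISTA diverge, and that rejecting the trial
points that increase the objective cures the problem. The resulting method is
called MFISTA. With the same motivation, Nishimura, Fukuda and
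Yamashita~\cite{NFY22} introduced two multiobjective versions. Strong-MFISTA
accepts a trial point if no objective increases, and Weak-MFISTA accepts it if
at least one objective does not increase. They proved the rate $O(1/k^2)$ for
the latter, and Nguyen~\cite{Ngu26} recently obtained this rate for the strong
test, for problems over probability measures. However, all these analyses of
monotone methods assume exact subproblem solutions. It is thus natural to ask
whether a monotonicity test really protects against errors, and whether the
choice of the test matters.

The existing error analyses do not answer this question. Suppose that the
$k$th subproblem is solved within $\varepsilon_k$ of its optimal value, and
let
\[
  A_k\coloneqq\sum_{j=1}^k j\sqrt{\varepsilon_j}.
\]
For the scalar accelerated method, Schmidt, Le~Roux and Bach~\cite{SLB11}
bound the objective gap by $O((1+A_k)^2/k^2)$, which vanishes when $A_k=o(k)$.
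Related results, including other error criteria and convergence of the
iterates, are given in~\cite{AD15,Sal25,VSBV13}. In the multiobjective case,
rates under summability conditions on the errors are known with
acceleration~\cite{Ngu26,ZY23} and without it~\cite{FTY26}. It is also known
that gradient errors do not accumulate for a different accelerated scheme,
which keeps all its sequences in a compact feasible set~\cite{dAs08}. We are
not aware of a result showing that the test of MFISTA permits larger errors.

Here, we regard a test as a voting rule in which the objectives are the
voters. This covers the strong and the weak tests, and also majority voting,
or monitoring only one main objective. We obtain the following complete
classification, where convergence means that the standard merit function tends
to zero.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Test & Convergence guaranteed iff & If only $\varepsilon_k\to0$\\
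\midrule
strong & $\liminf A_k/k^2=0$ & converges\\
not strong, with a veto & $\lim A_k/k=0$ & bounded, may oscillate\\
no veto (e.g., weak, $m\ge2$) & $\lim A_k/k=0$ & all $F_i$ may tend to $\infty$\\
\bottomrule
\end{tabular}
\end{center}
For instance, with $\varepsilon_k=k^{-b}$, the strong test needs only $b>0$,
while every other test needs $b>2$. The other tests can even be harmful.
During a sequence of rejections the iterate is frozen but the momentum keeps
collecting errors, and this leads to failure on a problem where the plain
FISTA converges for every $b>0$.

The outline is the following. Section~\ref{sec:prelim} fixes the notation, and
Section~\ref{sec:method} states the inexact method with a general test. The
sufficient conditions are proved in Section~\ref{sec:conv}. In
Section~\ref{sec:examples}, three explicit problems show their necessity and
lead to the main result, Theorem~\ref{thm:main}. Section~\ref{sec:final}
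contains some comments and open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $I\coloneqq\{1,\dots,m\}$, and $\dom F$ for the set where all the
$F_i$ are finite. Inequalities between vectors are componentwise,
$\norm{\cdot}$ is the Euclidean norm, and $\chi_C$ is the indicator function
of a set $C$. We let $L>0$ be a common Lipschitz constant of the gradients
$\nabla f_i$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] Each $F_i$, restricted to $\dom F$, has bounded sublevel sets and
  is bounded on bounded sets.
\end{itemize}
The second requirement is automatic when each $g_i$ is a real-valued convex
function plus an indicator function.

A point $x\in\dom F$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$.
As in~\cite{NFY22,TFY23}, progress is measured by the merit
function~\cite{TFY20}
\[
  u_0(x)\coloneqq\sup_{z\in\dom F}\ \min_{i\in I}\big(F_i(x)-F_i(z)\big).
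\]
Directly from the definition, $u_0$ is lower semicontinuous, and on $\dom F$
it is nonnegative and vanishes exactly at the weakly Pareto optimal points.
Also, $F(x')\le F(x)$ implies $u_0(x')\le u_0(x)$.

Finally, let $t_0\coloneqq0$ and $t_{k+1}\coloneqq(1+\sqrt{1+4t_k^2})/2$. This
sequence is increasing, and for $k\ge1$ it satisfies the well-known relations
\begin{equation}
  \label{eq:t}
  t_k^2-t_k=t_{k-1}^2,\qquad t_k-t_{k-1}\le1,\qquad
  \frac{k+1}{2}\le t_k\le k,\qquad \sum_{j=1}^k t_j=t_k^2.
\end{equation}

\section{The inexact method}
\label{sec:method}

We first say what a monotonicity test is. In voting theory, the object below
is called a simple game (see~\cite{Nak79}).

\begin{definition}
  A \emph{test} is a family $\W$ of subsets of $I$ such that $I\in\W$,
  $\emptyset\notin\W$, and every superset of a member of $\W$ is in $\W$. An
  index $i$ has a \emph{veto} if it belongs to all members of $\W$. The
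  \emph{strong test} is $\{I\}$, and the \emph{weak test} consists of all
  nonempty subsets of $I$.
\end{definition}

Given $x^{k-1}\in\dom F$, $y^k\in\R^n$ and $\ell\ge L$, the subproblem
of~\cite{TFY23} is to minimize
\[
  \psi_k(z)\coloneqq\max_{i\in I}\Big(\langle\nabla f_i(y^k),z-y^k\rangle
  +g_i(z)+f_i(y^k)-F_i(x^{k-1})\Big)+\frac{\ell}{2}\norm{z-y^k}^2.
\]
This function is $\ell$-strongly convex, and we denote its minimizer by $d^k$.

\begin{algorithm}[htbp]
  \caption{Inexact multiobjective MFISTA with test $\W$}
  \label{alg}
  \begin{algorithmic}[1]
    \REQUIRE $y^1=x^0\in\dom F$, $\ell\ge L$, tolerances $\varepsilon_k\ge0$.
    \FOR{$k=1,2,\dots$}
    \STATE Take any $z^k$ with $\psi_k(z^k)\le\psi_k(d^k)+\varepsilon_k$
    \IF{$\{i\in I\mid F_i(z^k)\le F_i(x^{k-1})\}\in\W$}
    \STATE $x^k\coloneqq z^k$ and $\beta_k\coloneqq(t_k-1)/t_{k+1}$ \quad(accept)
    \ELSE
    \STATE $x^k\coloneqq x^{k-1}$ and $\beta_k\coloneqq t_k/t_{k+1}$ \quad(reject)
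    \ENDIF
    \STATE $p^k\coloneqq z^k-x^{k-1}$ and $y^{k+1}\coloneqq x^k+\beta_kp^k$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

When $\varepsilon_k\equiv0$, the weak and the strong tests in
Algorithm~\ref{alg} give the two methods of~\cite{NFY22}. When $m=1$, there is
only one test, and we get the inexact MFISTA. If all trial points are accepted
without a test, we get the inexact multiobjective FISTA. Any sequence that the
algorithm can generate will be called a \emph{run}.

\begin{definition}
  A sequence $\{\varepsilon_k\}$ is \emph{admissible} for $\W$ if
  $u_0(x^k)\to0$ for every problem satisfying (A), every $\ell\ge L$, every
  $x^0\in\dom F$, and every run with these tolerances.
\end{definition}

We will use the quantities $e_k\coloneqq\sqrt{2\varepsilon_k/\ell}$ and
$a_k\coloneqq\sum_{j=1}^kt_je_j$. By~\eqref{eq:t},
\begin{equation}
  \label{eq:aA}
  A_k/\sqrt{2\ell}\le a_k\le\sqrt{2/\ell}\,A_k.
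\end{equation}
We also set $p^0\coloneqq0$, $v^0\coloneqq x^0$ and
$v^k\coloneqq x^{k-1}+t_kp^k$. Both branches of the algorithm give
$v^k-x^k=t_{k+1}\beta_kp^k$, and therefore
\begin{equation}
  \label{eq:v}
  z^k=\Big(1-\frac1{t_k}\Big)x^{k-1}+\frac{v^k}{t_k},\qquad
  y^k=\Big(1-\frac1{t_k}\Big)x^{k-1}+\frac{v^{k-1}}{t_k}\qquad(k\ge1).
\end{equation}

Multiplying all $f_i$, $g_i$, $\varepsilon_k$ and $\ell$ by the same positive
constant does not change the runs. Hence, we take $\ell=1$ in all proofs.
Define
\begin{align*}
  \varphi_k(z)&\coloneqq\max_{i\in I}\big(F_i(z)-F_i(x^{k-1})\big),\\
  H_{k,i}(z)&\coloneqq\tfrac12\norm{z-y^k}^2
  -\big(f_i(z)-f_i(y^k)-\langle\nabla f_i(y^k),z-y^k\rangle\big).
\end{align*}
Then, by the descent lemma and the convexity of $f_i$,
\begin{equation}
  \label{eq:H}
  \psi_k(z)=\max_{i\in I}\big(F_i(z)-F_i(x^{k-1})+H_{k,i}(z)\big),
  \qquad 0\le H_{k,i}(z)\le\tfrac12\norm{z-y^k}^2.
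\end{equation}
The next lemma holds for every test, and also for FISTA.

\begin{lemma}
  \label{lem:basic}
  Let $\ell=1$ and $k\ge1$. Then:
  \begin{itemize}
  \item[(a)] $\norm{z^k-d^k}\le e_k$.
  \item[(b)] $\varphi_k(x^k)\le\varphi_k(z^k)\le\psi_k(z^k)$, and
    $\varphi_k(z^k)>0$ if $z^k$ is rejected.
  \item[(c)] $\psi_k(z^k)+\frac12\norm{w-d^k}^2
    \le\varphi_k(w)+\frac12\norm{w-y^k}^2+\frac12e_k^2$ for all $w\in\R^n$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Strong convexity gives $\psi_k(d^k)+\frac12\norm{w-d^k}^2\le\psi_k(w)$.
  Taking $w=z^k$ proves (a), and combining it with Step~2 and~\eqref{eq:H}
  proves (c). If $z^k$ is rejected, then some objective increases, because
  $I\in\W$. In that case $\varphi_k(z^k)>0=\varphi_k(x^k)$. Otherwise
  $x^k=z^k$. Since $\varphi_k\le\psi_k$ by~\eqref{eq:H}, (b) follows.
\end{proof}

\section{Convergence analysis}
\label{sec:conv}

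We begin with an estimate that is valid for all tests. It combines the
arguments of~\cite{NFY22,SLB11}, with some extra care because the
multiobjective gaps $\sigma_k$ below can be negative.

\begin{proposition}
  \label{prop:all}
  Assume (A), and let $D$ be the diameter of
  $B\coloneqq\bigcup_{i\in I}\{x\in\dom F\mid F_i(x)\le F_i(x^0)\}$. Then, for
  every test and all $k\ge1$,
  \[
    u_0(x^k)\le\frac{2\big(\sqrt\ell\,D+5A_k\big)^2}{(k+1)^2}.
  \]
\end{proposition}

\begin{proof}
  Let $\sigma_k(z)\coloneqq\min_i(F_i(x^k)-F_i(z))$. Every
  $z\in\dom F\setminus B$ satisfies $F(z)>F(x^0)$. Thus,
  $u_0(x^k)=\sup_B\sigma_k$, and $\sigma_k$ is nonnegative at some point of
  $B$, namely $x^k$ or $x^0$.

  Fix $z\in B$ and $j\ge1$, and let $w\coloneqq(1-1/t_j)x^{j-1}+z/t_j$.
  Convexity gives $\varphi_j(w)\le-\sigma_{j-1}(z)/t_j$, and
  Lemma~\ref{lem:basic}(a) gives
  $\norm{w-d^j}^2\ge\norm{w-z^j}^2-2e_j\norm{w-z^j}$. Moreover,
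  \begin{equation}
    \label{eq:sigma}
    \sigma_j(z)-\sigma_{j-1}(z)\le\varphi_j(x^j)\le\psi_j(z^j).
  \end{equation}
  We insert these in Lemma~\ref{lem:basic}(c) and multiply by $2t_j^2$.
  By~\eqref{eq:t} and~\eqref{eq:v},
  \[
    2t_j^2\sigma_j(z)+\norm{v^j-z}^2\le2t_{j-1}^2\sigma_{j-1}(z)
    +\norm{v^{j-1}-z}^2+2t_je_j\norm{v^j-z}+t_j^2e_j^2.
  \]
  Let $\rho\coloneqq\sup\{\norm{v^j-z}\mid1\le j\le k,\ z\in B\}$. Summation
  yields
  \begin{equation}
    \label{eq:rho}
    2t_j^2\sigma_j(z)+\norm{v^j-z}^2\le D^2+2a_k\rho+a_k^2
    \qquad(1\le j\le k,\ z\in B).
  \end{equation}
  Choosing for each $j$ a point of $B$ with $\sigma_j\ge0$, we get
  $\rho\le D+(D^2+2a_k\rho+a_k^2)^{1/2}$, which implies $\rho\le2D+3a_k$. Then
  \eqref{eq:rho} shows that $2t_k^2u_0(x^k)\le(D+3a_k)^2$, and we conclude
  with~\eqref{eq:t} and~\eqref{eq:aA}.
\end{proof}

In the rest of this section, we suppose that the set $V$ of indices with a
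veto is nonempty. Let
\[
  \Omega\coloneqq\{x\in\dom F\mid F_i(x)\le F_i(x^0)\text{ for all }i\in V\},
  \qquad\bar F\coloneqq\frac1m\sum_{i=1}^mF_i.
\]
All iterates $x^k$ lie in $\Omega$. Also, if $x\in\Omega$ and $F(w)\le F(x)$,
then $w\in\Omega$. By (A), there exists $\Lambda>0$ such that
\begin{equation}
  \label{eq:Lambda}
  \ell(\diam\Omega)^2\le\Lambda\qquad\text{and}\qquad
  2\Big(\sup_\Omega\bar F-\inf_\Omega\bar F\Big)\le\Lambda.
\end{equation}
This is the only consequence of (A) that we will use. For the strong test, it
just means that the level set $\{x\mid F(x)\le F(x^0)\}$ is bounded. Replacing
$F$ by $F(\sqrt{\Lambda/\ell}\,\cdot)/\Lambda$ and $\varepsilon_k$ by
$\varepsilon_k/\Lambda$, we may assume that $\ell=\Lambda=1$.

The difficulty is that the test does not confine the rejected points $z^k$, so
the momentum $p^k$ can be unbounded. We work with the square root of an
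energy, because the errors enter it additively, whatever the size of $p^k$.
Define
\begin{align*}
  h_k&\coloneqq2\Big(\bar F(x^k)-\inf_\Omega\bar F\Big)\in[0,1], &
  N_k&\coloneqq\big(h_k+\norm{p^k}^2\big)^{1/2},\\
  \delta_k&\coloneqq\psi_k(z^k)-\bar F(x^k)+\bar F(x^{k-1}), &
  \kappa_k&\coloneqq\big(N_k^2+2\delta_k\big)^{1/2}-N_k.
\end{align*}
For $m=1$, $N_k^2/2$ is, up to an additive constant, the energy used for the
exact MFISTA in~\cite[Theorem~6.1]{BBW18}. Since
$\bar F(x^k)-\bar F(x^{k-1})\le\varphi_k(x^k)$, Lemma~\ref{lem:basic}(b) shows
that $\delta_k,\kappa_k\ge0$. We think of $\kappa_k$ as the amount dissipated
at iteration $k$, and first bound its weighted sum from above.

\begin{lemma}
  \label{lem:budget}
  Let $\ell=\Lambda=1$. Then $\sum_{j=1}^kt_j\kappa_j\le t_k+2a_k$ for all
  $k\ge1$.
\end{lemma}

\begin{proof}
  Let $j\ge1$ and $b\coloneqq t_{j-1}/t_j$, so that
  $\norm{y^j-x^{j-1}}\le b\norm{p^{j-1}}$. Lemma~\ref{lem:basic}(c) with
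  $w=x^{j-1}$ gives
  \[
    h_j+2\delta_j+\norm{d^j-x^{j-1}}^2\le h_{j-1}+b^2\norm{p^{j-1}}^2+e_j^2.
  \]
  Taking square roots, and using the triangle inequality with
  Lemma~\ref{lem:basic}(a), we obtain
  \[
    N_j+\kappa_j\le\big(h_{j-1}+b^2\norm{p^{j-1}}^2\big)^{1/2}+2e_j
    \le bN_{j-1}+(1-b)+2e_j.
  \]
  The last step follows from $h_{j-1}\le1$ and the identity
  $(\sqrt h,bp)=b(\sqrt h,p)+(1-b)(\sqrt h,0)$. Therefore,
  \[
    t_jN_j+t_j\kappa_j\le t_{j-1}N_{j-1}+(t_j-t_{j-1})+2t_je_j,
  \]
  and it suffices to sum over $j$.
\end{proof}

Next, we show that away from the weakly Pareto optimal points, any two
consecutive accurate iterations dissipate a fixed amount. The limiting case
$\ell=L$ is included.

\begin{lemma}
  \label{lem:two}
  Let $\ell=\Lambda=1$ and $j\ge1$. If $u_0(x^j)$ and $u_0(x^{j+1})$ are both
  larger than some $\Delta>0$, then
  \[
    \kappa_j+\kappa_{j+1}+e_j+e_{j+1}\ge\frac{\Delta^2}{224\,m}.
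  \]
\end{lemma}

\begin{proof}
  For each $x\in\{x^j,x^{j+1}\}$ there is a point $w$ such that
  \begin{equation}
    \label{eq:w}
    F_i(w)\le F_i(x)-\Delta\qquad\text{for all }i\in I.
  \end{equation}
  Since $w\in\Omega$, \eqref{eq:Lambda} gives $\norm{w-x}\le1$ and
  $\Delta\le1/2$. We may suppose that $e_j,e_{j+1}\le\Delta/8$, for otherwise
  the claim is trivial. Note that
  \[
    (N^2+2\delta)^{1/2}-N=\frac{2\delta}{(N^2+2\delta)^{1/2}+N}
  \]
  increases with $\delta$ and decreases with $N$. There are three cases.

  \medskip\noindent\emph{Case 1: $z^\nu$ is accepted for some
  $\nu\in\{j,j+1\}$.} Write $x\coloneqq x^\nu=z^\nu$ and
  $H_i\coloneqq H_{\nu,i}$. Take $w$ as in~\eqref{eq:w}, and let
  $\xi\coloneqq\frac\Delta2(w-x)$. Because $H_i\ge0$ and
  $H_i-\frac12\norm{\cdot}^2$ is concave,
  \[
    H_i(x+\xi)\le H_i(x+\xi)+H_i(x-\xi)\le2H_i(x)+\norm{\xi}^2
    \le2H_i(x)+\Delta^2/4.
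  \]
  Convexity gives $F_i(x+\xi)\le F_i(x)-\Delta^2/2$. Hence, by Step~2
  and~\eqref{eq:H},
  \[
    \psi_\nu(x)-\tfrac12e_\nu^2\le\psi_\nu(x+\xi)
    \le\psi_\nu(x)+\max_{i\in I}H_i(x)-\Delta^2/4,
  \]
  so $\max_iH_i(x)\ge\Delta^2/8$. Bounding the maximum in~\eqref{eq:H} from
  below by the average, we get
  $\delta_\nu\ge\frac1m\sum_iH_i(x)\ge\Delta^2/(8m)$. Since
  $\norm{p^\nu}=\norm{x^\nu-x^{\nu-1}}\le1$, we have $N_\nu\le\sqrt2$. Thus,
  $\kappa_\nu\ge\Delta^2/(12m)$.

  \medskip In the remaining cases, both $z^j$ and $z^{j+1}$ are rejected. Then
  $x\coloneqq x^{j-1}=x^j$ and $\varphi\coloneqq\varphi_j=\varphi_{j+1}$
  satisfy $\varphi(x)=0<\varphi(z^j)\le\psi_j(z^j)=\delta_j$. Take $w$ as
  in~\eqref{eq:w}, so that $\varphi(w)\le-\Delta$.

  \medskip\noindent\emph{Case 2: $\norm{p^j}\le3$.} The point
  $y\coloneqq y^{j+1}$ lies on the segment from $x$ to $z^j$. Therefore
  $\varphi(y)\le\delta_j$ and $\norm{w-y}\le4$. Let $s\coloneqq\Delta/16$.
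  Applying Lemma~\ref{lem:basic}(b) and (c) at iteration $j+1$, with the point
  $y+s(w-y)$, we obtain
  \[
    0<\psi_{j+1}(z^{j+1})\le\delta_j-s\Delta+8s^2+\tfrac12e_{j+1}^2
    \le\delta_j-\frac{\Delta^2}{32}+\frac{\Delta^2}{128}.
  \]
  So $\delta_j\ge\Delta^2/64$. As $N_j\le\sqrt{10}$, this gives
  $\kappa_j\ge\Delta^2/224$.

  \medskip\noindent\emph{Case 3: $\norm{p^j}>3$.} Let
  $r\coloneqq\norm{z^j-w}\ge\norm{p^j}-1$. For $\tau\in(1,r]$, the point
  $w+\frac\tau r(z^j-w)$ is at distance $\tau>1$ from $w$. It is thus outside
  $\Omega$, and $\varphi$ is positive there. By convexity,
  $0<-(1-\frac\tau r)\Delta+\frac\tau r\delta_j$. Letting $\tau\downarrow1$
  and using $N_j\le1+\norm{p^j}$, we get
  \[
    \delta_j\ge\Delta(r-1)\ge\Delta\norm{p^j}/3\ge\Delta N_j/4.
  \]
  Since $N_j>3$, it follows that $(N_j+\Delta/5)^2\le N_j^2+2\delta_j$, that
  is, $\kappa_j\ge\Delta/5$.
\end{proof}

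The two lemmas give an estimate in which $A_k$ is compared with $k^2$, instead
of $k$ as in Proposition~\ref{prop:all}.

\begin{theorem}
  \label{thm:veto}
  Suppose that some index has a veto, and let $\Lambda$
  satisfy~\eqref{eq:Lambda}. Then, for arbitrary tolerances and all $k\ge2$,
  \[
    \min_{\lfloor k/2\rfloor\le j\le k}u_0(x^j)\le
    60\sqrt m\,\Lambda\left(\frac1k+\frac{5A_k}{\sqrt\Lambda\,k^2}\right)^{1/2}.
  \]
  For the strong test, $\{u_0(x^k)\}$ is nonincreasing, and so the left-hand
  side equals $u_0(x^k)$.
\end{theorem}

\begin{proof}
  Let $\ell=\Lambda=1$. If the minimum is positive, take any smaller
  $\Delta>0$. We multiply the inequality of Lemma~\ref{lem:two} by $t_j$ and
  sum over $\lfloor k/2\rfloor\le j\le k-1$. There are at least $k/2$ terms,
  and $k/4\le t_j\le t_{j+1}$ in each of them. From Lemma~\ref{lem:budget},
  \[
    \frac{k^2}{8}\cdot\frac{\Delta^2}{224\,m}
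    \le2\sum_{j=1}^kt_j(\kappa_j+e_j)\le2(t_k+3a_k)\le2(k+5A_k).
  \]
  Since $16\cdot224<60^2$, the bound follows after undoing the scaling. For
  the strong test we have $F(x^k)\le F(x^{k-1})$, which gives the last claim.
\end{proof}

For example, if $\varepsilon_k=O(k^{-b})$ with $0<b\le2$, then
Proposition~\ref{prop:all} does not give convergence, while
Theorem~\ref{thm:veto} gives $u_0(x^k)=O(k^{-b/4})$ for Strong-MFISTA.

\section{Worst-case examples}
\label{sec:examples}

We now show that the above conditions cannot be relaxed. In all three
problems, $f_i=0$, $F_i=g_i$ and $\ell=1$, so that
$\psi_k=\varphi_k+\frac12\norm{\cdot-y^k}^2$. In the first one, the errors
simply cancel a constant slope.

\medskip\noindent\textbf{Problem 1.} $n=1$ and $F_i(x)=\gamma|x|$ for all
$i\in I$, where $\gamma>0$.

\begin{proposition}
  \label{prop:P1}
  If $\liminf A_k/k^2>0$, then for every test there exist $\gamma$, $x^0$ and
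  a run on Problem~1 with $u_0(x^k)\ge\gamma^2$ for all $k$.
\end{proposition}

\begin{proof}
  Choose $\gamma>0$ and $K$ such that $a_k\ge\gamma t_k^2$ for $k\ge K$. Let
  $x^0\coloneqq\gamma(t_K^2+1)$ and $z^k\coloneqq y^k-\gamma+e_k$.
  By~\eqref{eq:v}, $v^k-v^{k-1}=t_k(e_k-\gamma)$, and so
  $v^k=x^0+a_k-\gamma t_k^2\ge\gamma$ for all $k$. Using~\eqref{eq:v} again,
  we see by induction that $x^k,y^k,z^k\ge\gamma$. Thus $d^k=y^k-\gamma$ and
  $\psi_k(z^k)-\psi_k(d^k)=e_k^2/2=\varepsilon_k$. Hence, this is a run, and
  $u_0(x^k)=\gamma x^k\ge\gamma^2$.
\end{proof}

The second problem separates the strong test from all the others.

\medskip\noindent\textbf{Problem 2.} $m\ge2$, $n=4$,
$C\coloneqq[0,8]\times[0,3]\times[-1,1]^2$, and
\begin{align*}
  F_1(x)=\dots=F_{m-1}(x)&=\max\{x_3,\ x_1-8\}+\tfrac12x_4^2+\chi_C(x),\\
  F_m(x)&=\max\{-x_3,\ 3x_1-2x_2-18\}+\tfrac12x_4^2+\chi_C(x).
\end{align*}
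Here, we abbreviate $(x_1,x_2,0,0)$ as $(x_1,x_2)$. All objectives vanish on
the polygon $P\coloneqq\{(x_1,x_2)\in C\mid3x_1-2x_2\le18\}$, whose diameter
is less than $9$. Moreover,
\begin{equation}
  \label{eq:flat}
  x^{k-1}\in P\quad\Longrightarrow\quad
  \varphi_k(z)\ge\tfrac12z_4^2\quad\text{for all }z.
\end{equation}
We say that the run is \emph{at rest} at $q\in P$ if $y^k=x^{k-1}=q$. Then
$d^k=q$ by~\eqref{eq:flat}, so the run can stay at rest for as long as we
wish. The next lemma shows that small errors can be stored in the momentum
during rejections, and then released in a single long step. The effect
resembles integrator windup in control systems.

\begin{lemma}
  \label{lem:windup}
  Consider Problem~2 with any test, and suppose that $\limsup a_k/t_k>18$. Let
  $q,q'\in P$. A run that is at rest at $q$ can be continued so that
  $x^{k-1}=q$ and $x^k=z^k=q'$ for some later $k$.
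\end{lemma}

\begin{proof}
  Stay at rest until the next iteration to be performed, say $J$, has $e_J>0$.
  Let $k\ge J$ be the first index with $a_k-a_{J-1}\ge18t_k$. Both indices
  exist by assumption. For a small $\eta>0$, define $s_{J-1}=\eta_{J-1}=0$,
  $s_k=1$, $\eta_k=0$, and
  \[
    s_j\coloneqq\frac{a_j-a_{J-1}}{18t_j}\in[0,1),\qquad
    \eta_j\coloneqq\frac{\eta}{2^jt_j}\qquad(J\le j<k).
  \]
  With $b_j\coloneqq t_{j-1}/t_j$, we have $0\le s_j-b_js_{j-1}\le e_j/18$ for
  $J\le j\le k$. In particular $e_k>0$, because $s_k>b_ks_{k-1}$. We take
  \[
    z^j\coloneqq q+s_j(q'-q)+(0,0,0,\eta_j)\qquad(J\le j\le k).
  \]
  For $j<k$, all objectives equal $\eta_j^2/2>0$ at $z^j$, so $z^j$ is
  rejected. The point $z^k=q'$ is accepted. Consequently,
  \[
    y^j=q+b_js_{j-1}(q'-q)+(0,0,0,b_j\eta_{j-1})\qquad(J\le j\le k).
  \]
  By~\eqref{eq:flat}, $d^j$ is obtained from $y^j$ by halving its last
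  coordinate, and
  \begin{align*}
    \psi_j(z^j)-\psi_j(d^j)
    &=\tfrac12(s_j-b_js_{j-1})^2\norm{q'-q}^2
      +\big(\eta_j-\tfrac12b_j\eta_{j-1}\big)^2\\
    &\le\tfrac18e_j^2+\big(\eta_j-\tfrac12b_j\eta_{j-1}\big)^2.
  \end{align*}
  The last square is zero for $J<j<k$, and at most $\eta^2$ for $j\in\{J,k\}$.
  Hence, Step~2 is satisfied if $\eta\le\min\{e_J,e_k\}/2$.
\end{proof}

\begin{proposition}
  \label{prop:P2}
  Suppose that $I\setminus\{m\}\in\W$ and $\limsup a_k/t_k>18$. Then there is
  a run on Problem~2 with $u_0(x^k)\ge1$ for infinitely many $k$.
\end{proposition}

\begin{proof}
  Let $q^1\coloneqq(0,0)$, $q^2\coloneqq(6,0)$, $q^3\coloneqq(8,2)$ and
  $q^4\coloneqq(8,3)$. Then $q^1,q^2,q^4\in P$, while $F(q^3)=(0,\dots,0,2)$.
  Thus, any move between these four points is accepted. Since
  $F(0,0,-1,0)=(-1,\dots,-1,1)$, we have $u_0(q^3)\ge1$.

  Suppose that $y^k=x^{k-1}+\beta p^{k-1}$ with $\beta\in[5/6,1]$. In each row
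  below, the affine function is a minorant of $\varphi_k$ that is exact at the
  point of the third column. Furthermore, $y^k$ minus this point is the
  gradient of the minorant plus the last vector, which is normal to $C$ there.
  Hence, that point is indeed the exact solution $d^k$.
  \[
  \begin{array}{ccccc}
    \toprule
    x^{k-1}&p^{k-1}&d^k&\text{minorant}&\text{normal vector}\\
    \midrule
    q^2&q^2-q^1&q^3&3z_1-2z_2-18&(6\beta-5,\,0)\\
    q^3&q^3-q^2&q^4&z_1-8&(2\beta-1,\,2\beta-1)\\
    q^4&q^4-q^3&q^4&0&(0,\,\beta)\\
    q^1&q^1-q^4&q^1&0&(-8\beta,\,-3\beta)\\
    \bottomrule
  \end{array}
  \]
  Start at $x^0=q^1$, and stay at rest until $(t_k-1)/t_{k+1}\ge5/6$ holds for
  all later $k$. Move to $q^2$ by Lemma~\ref{lem:windup}. According to the
  first three rows, exact iterations now visit $q^3$ and $q^4$, and leave the
  run at rest at $q^4$. Move to $q^1$ by Lemma~\ref{lem:windup}. By the last
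  row, one exact iteration leaves the run at rest at $q^1$. Repeating this
  cycle, we visit $q^3$ infinitely often.
\end{proof}

This failure is caused by the test itself, as the following result shows.

\begin{proposition}
  \label{prop:fista}
  On Problem~2, every run of the inexact multiobjective FISTA with
  $\varepsilon_k\to0$ satisfies $u_0(x^k)\to0$.
\end{proposition}

\begin{proof}
  Here $p^k=x^k-x^{k-1}$, so $E_k\coloneqq u_0(x^k)+\frac12\norm{p^k}^2$ is
  bounded. As in~\eqref{eq:sigma}, $u_0(x^k)-u_0(x^{k-1})\le\varphi_k(x^k)$.
  Lemma~\ref{lem:basic}(a) and (c), with $w=x^{k-1}$, then give
  \[
    E_k+\tfrac12\norm{x^k-y^k}^2\le E_{k-1}+o(1).
  \]
  From now on, let $k$ range over a subsequence on which $E_k$ tends to its
  upper limit $E^*$. By induction on $j\ge0$, the above inequality shows that
  $E_{k-j}\to E^*$ and $x^{k-j}-y^{k-j}\to0$ for each fixed $j$. Since
  $x^\nu-y^\nu=p^\nu-\beta_{\nu-1}p^{\nu-1}$ and $\beta_\nu\to1$, we get
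  $p^{k-j}-p^k\to0$. Thus $Jp^k=x^k-x^{k-J}+o(1)$ for every fixed $J$, and the
  boundedness of $C$ forces $p^k\to0$.

  Finally, $y^k-d^k\to0$, so Lemma~\ref{lem:basic}(c) gives
  $\varphi_k(x^k)-\varphi_k(w)\le o(1)$ uniformly in $w\in C$. As
  $\min_i(F_i(x^k)-F_i(w))\le\varphi_k(x^k)-\varphi_k(w)$, we have
  $u_0(x^k)\to0$ along the subsequence. Therefore $E^*=0$.
\end{proof}

In the last problem, the objectives take turns in being outvoted. The idea is
borrowed from voting cycles~\cite{McK76,Nak79}. What has to be checked is that
the algorithm can follow such a path with vanishing errors.

\medskip\noindent\textbf{Problem 3.} $m\ge2$,
$x=(x_1,\dots,x_m)\in\mathbb C^m\cong\R^{2m}$, and
\[
  F_i(x)=m\max\Big\{|x_i|,\ \tfrac12\max_{j\in I}|x_j|\Big\},\qquad i\in I.
\]

\begin{proposition}
  \label{prop:P3}
  If no index has a veto, then there is a run on Problem~3 with
  $\varepsilon_k=O(k^{-1/2})$ and $F_i(x^k)\to\infty$ for all $i\in I$.
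\end{proposition}

\begin{proof}
  For $k\ge0$, let $r_i^k$ be the square root of the unique integer in
  $(k+m,k+2m]$ that is congruent to $i$ modulo $m$. Define
  \[
    \omega(t)\coloneqq\exp\big(\tfrac43t^{3/4}\sqrt{-1}\big),\qquad
    x_i^k\coloneqq r_i^k\,\omega(k),\qquad z^k\coloneqq x^k.
  \]
  Then $F_i(x^k)=mr_i^k\to\infty$, and exactly one objective changes at each
  iteration. A test without veto contains all the sets $I\setminus\{i\}$, so
  every $z^k$ is accepted.

  It remains to estimate the errors, which are finite for every $k$. The curve
  $\zeta(t)\coloneqq t^{1/2}\omega(t)$ satisfies $\zeta'(t)=O(t^{1/4})$ and
  $\zeta''(t)=-\omega(t)+O(t^{-3/4})$. Also, $|\omega'(t)|=t^{-1/4}$,
  $x_i^k=\zeta(k)+O(k^{-1/2})$ and $1-\beta_k=O(1/k)$. Therefore,
  \begin{align*}
    x_i^k-y_i^k&=(x_i^k-2x_i^{k-1}+x_i^{k-2})
      +(1-\beta_{k-1})(x_i^{k-1}-x_i^{k-2})\\
    &=-\omega(k)+O(k^{-1/4}).
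  \end{align*}
  Since a maximum is at least the average, $\psi_k$ is bounded from below by
  the quadratic function
  \[
    Q_k(z)\coloneqq\sum_{i=1}^m\big(\langle\omega(k),z_i\rangle-r_i^{k-1}\big)
    +\tfrac12\norm{z-y^k}^2,
  \]
  where the inner product is that of $\R^2$. Hence,
  \begin{align*}
    \psi_k(x^k)-\min\psi_k
    &\le\big(\psi_k(x^k)-Q_k(x^k)\big)+\big(Q_k(x^k)-\min Q_k\big)\\
    &\le m\max_{i\in I}(r_i^k-r_i^{k-1})
      +\frac12\sum_{i=1}^m|x_i^k-y_i^k+\omega(k)|^2,
  \end{align*}
  and both terms are $O(k^{-1/2})$.
\end{proof}

Problems 1--3 all satisfy (A), so we can now state the main result.

\begin{theorem}
  \label{thm:main}
  Let $\W$ be a test, and $\{\varepsilon_k\}$ any nonnegative sequence.
  \begin{itemize}
  \item[(a)] If $\W$ is the strong test, in particular if $m=1$, then
    $\{\varepsilon_k\}$ is admissible if and only if
    $\liminf_{k\to\infty}A_k/k^2=0$.
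  \item[(b)] If $\W$ is any other test, then $\{\varepsilon_k\}$ is admissible
    if and only if $\lim_{k\to\infty}A_k/k=0$.
  \item[(c)] If some index has a veto, then under (A) every run is bounded,
    and it has a weakly Pareto optimal accumulation point whenever
    $\liminf_{k\to\infty}A_k/k^2=0$. If no index has a veto, then there are a
    problem satisfying (A) and a run with vanishing tolerances along which
    $\norm{x^k}$, $u_0(x^k)$ and all the objectives tend to infinity.
  \end{itemize}
\end{theorem}

\begin{proof}
  (a) Under the stated condition, Theorem~\ref{thm:veto} shows that the
  nonincreasing sequence $\{u_0(x^k)\}$ has lower limit zero. The converse is
  Proposition~\ref{prop:P1}.

  (b) Sufficiency is Proposition~\ref{prop:all}. Conversely, let
  $\limsup A_k/k>0$. As $\W$ contains a proper subset of $I$, we may relabel
  the objectives so that $I\setminus\{m\}\in\W$. By~\eqref{eq:aA},
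  Proposition~\ref{prop:P2} applies to the tolerances $c\varepsilon_k$ if $c$
  is large enough. The run that it provides is also a run for the objectives
  $F/c$, with $\ell=1/c$ and tolerances $\varepsilon_k$.

  (c) With a veto, the iterates stay in $\Omega$, which is compact by (A) and
  the closedness of the $F_i$. Under the stated condition,
  Theorem~\ref{thm:veto} gives $\liminf u_0(x^k)=0$, and we conclude by the
  lower semicontinuity of $u_0$. Without a veto, use
  Proposition~\ref{prop:P3}, where $u_0=\min_iF_i$.
\end{proof}

Since $\varepsilon_k\to0$ implies $A_k/k^2\to0$, we also get the following.

\begin{corollary}
  The strong test is the only test for which all vanishing sequences of
  tolerances are admissible. For every other test, there is a problem on which
  the method can fail to converge with $\varepsilon_k=1/k^2$, although both
  FISTA and Strong-MFISTA converge on it whenever $\varepsilon_k\to0$.
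\end{corollary}

\begin{proof}
  For $\varepsilon_k=1/k^2$ we have $A_k=k$. Take the rescaled Problem~2 from
  the proof of Theorem~\ref{thm:main}(b), and apply
  Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:fista}.
\end{proof}

\section{Final remarks}
\label{sec:final}

With exact subproblem solutions, all monotonicity tests give the rate
$O(1/k^2)$. With inexact ones, we have shown that only the strong test
guarantees convergence beyond the classical condition $A_k=o(k)$, and that it
does so without any summability of the errors. For $m=1$, this gives a
theoretical basis for the robustness observed in~\cite{BT09b}.

These are worst-case statements about $u_0$. They do not predict which test
reduces a particular objective faster on a given instance, and in the
deblurring experiment of~\cite{NFY22} the weak test performed better. We also
do not claim that the exponent $1/2$ in Theorem~\ref{thm:veto} is optimal.
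Finally, Problem~2 relies on a set of Pareto optimal points with equal
objective values, and it remains open how much more error the weak test
tolerates when the objectives are strongly convex.

\end{document}
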